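\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On causal identification in Bayesian hypergraphs\\ with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a missing hyperedge, that is, an assumption that certain causes do not interact, can identify a causal effect that the do-calculus cannot. Observed variables are finite-valued, hidden variables are roots with any finite number of states, and mechanisms are positive. For Bayesian hypergraphs with single-vertex heads the answer is generically no. Once the hidden variables have enough states, an effect that is not identifiable in the underlying Bayesian network is unidentified at almost every parameter, even if the mechanisms of all observed variables are known. For binary variables we determine how the answer depends on the scale on which interaction is measured: a continuous link yields new generic identification in some hypergraph, or equivalently new equality constraints at vertices with hidden parents, if and only if it is an exponential polynomial. Noisy-OR is such a link. For it we give a graphical identification criterion that needs no exclusion restriction and is complete when every nontrivial district has a common hidden parent. Finally, for arbitrary heads, we show that if every observed vertex has a hidden parent, then a Bayesian hypergraph and its shadow satisfy the same observational and interventional equality constraints.
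\end{abstract}

\section{Introduction}

A causal graphical model describes how a distribution changes when some of its variables are set by intervention. If other variables are hidden, one must first decide whether the data determine the effect of an intervention at all. For Bayesian networks this problem is solved. The algorithm of Tian and Pearl \cite{TP}, and with it the do-calculus, was proved complete by Huang and Valtorta \cite{HV} and by Shpitser and Pearl \cite{SP}. There are extensions to experimental data \cite{LCB,KMEK} and to a class of chain graphs \cite{SS}, and Evans \cite{Evans} determined all equality constraints on the observed distribution. These results concern unrestricted conditional probability tables. The standard counterexamples are built from parity functions, in which all the inputs of a variable interact.

Javidian, Lu, Valtorta and Wang \cite{JLVW} introduced \textit{Bayesian hypergraphs}, in which the absence of an interaction is drawn as the absence of a hyperedge. They gave the model a causal interpretation and proposed it as a graphical language for patterns such as Noisy-OR. Without hidden variables, hyperedges can orient arrows that conditional independence leaves unoriented \cite{Enouen}. It is natural to hope that they also help against confounding. The evidence from particular graphs is mixed. An instrumental variable identifies an effect that is constant on the additive or the multiplicative scale \cite{Robins,DMS}, and additivity can identify joint effects from single-variable experiments \cite{KGS}. Threshold models for a binary outcome, in contrast, generally give only bounds \cite{Chesher,SV}. We know of no result that covers all graphs or all scales.

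We study the question for positive models with finite-valued observed variables and hidden roots of unbounded finite cardinality. Suppose first that every head is a single vertex. Our main theorem says that \emph{one hidden parent erases every equality constraint that the missing hyperedges at a vertex would impose}, even if that parent interacts with nothing. It also says that the Tian--Pearl criterion remains complete for every Bayesian hypergraph, in a strong sense. When the criterion fails and the hidden variables have enough states, an interval of values of the effect is compatible with the data at almost every parameter. Experimental data are allowed. In particular, the completeness theorems for Bayesian networks hold inside networks of logistic regressions with main effects only.

For binary variables we then classify the scales. The same conclusions hold for every continuous link that is not an exponential polynomial, with ``almost every parameter'' replaced by ``a nonempty open set of parameters'' if the link is not analytic. They fail for every exponential polynomial. Thus the logit, probit and complementary log-log scales are on one side, and the additive, multiplicative and arcsine scales are on the other.

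The classification separates two models that are drawn with the same hypergraph in \cite{JLVW}: the hypergraph factorization is logistic, whereas Noisy-OR is multiplicative. In a Noisy-OR network with nontrivial edges, we show that the effect of a treatment is identified as soon as the treatment has one ancestor outside its own district. That ancestor may also affect the outcome directly. We give a criterion for joint treatments and prove that it is complete when every nontrivial district has a common hidden parent.

Section \ref{sec:terms} fixes the terminology. Section \ref{sec:BN} recalls the Tian--Pearl criterion and constructs coordinates for the interventional distributions. Section \ref{sec:main} proves the main theorem, Section \ref{sec:links} completes the classification, and Section \ref{sec:or} treats Noisy-OR. Section \ref{sec:heads} extends the result on equality constraints to arbitrary heads, when every observed vertex has a hidden parent. Section \ref{sec:end} lists open questions.

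\section{Terminology and concepts}\label{sec:terms}

\subsection{Hypergraphs}

We follow \cite{JLVW}. A \textit{hyperedge} $h=(T(h),H(h))$ is a pair of disjoint vertex sets, its \textit{tail} and its \textit{head}. The \textit{shadow} of a hypergraph joins any two vertices of a head by an undirected edge, and has an arrow from each vertex of $T(h)$ to each vertex of $H(h)$. Throughout, $\cH$ is a hypergraph whose shadow has no partially directed cycle. Its vertices are divided into a set $O$ of \textit{observed} vertices and a set $L$ of \textit{hidden} vertices, and no hidden vertex lies in a head. Until Section \ref{sec:heads} every head is a single vertex, so the shadow is a DAG.

We write $pa(v)$ for the set of observed parents of $v$. Ancestors are always observed, and each observed vertex is its own ancestor. A \textit{sink} of $S\subseteq O$ is a vertex of $S$ with no child in $S$. An observed vertex is \textit{exposed} if it has a hidden parent. We obtain $\cH^+$ from $\cH$ by adding, for each exposed $v$, the hyperedge with head $\{v\}$ whose tail consists of all observed and hidden parents of $v$.

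Two observed vertices are \textit{confounded} if they share a hidden parent. A nonempty subset of $O$ is \textit{connected} if it is connected under this relation. The \textit{districts} of $S$ are its maximal connected subsets. A district is \textit{nontrivial} if it has at least two vertices.

\subsection{Links and factorizations}

Each $v\in O$ has a fixed state space $\cX_v=\{0,\dots,d_v\}$ with $d_v\ge1$. The hidden state spaces are finite but not fixed. The hidden variables $u=(u_\ell)_{\ell\in L}$ are independent with laws $\mu=(\mu_\ell)$, and $\E$ denotes expectation over $u$. The mechanism of $v$ is a kernel $k_v(x_v\mid x,u)$ that depends only on the parents of $v$. A \textit{signed kernel} sums to one over $x_v$ but may have negative entries.

\begin{definition}
A \textit{link} for $v$ is a homeomorphism $F_v$ from a convex open set $I_v\subseteq\R^{d_v}$ onto the set of positive distributions on $\cX_v$. Its components are the probabilities of $1,\dots,d_v$. The kernel of $v$ \textit{factorizes according to} $\cH$ if
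\begin{equation}\label{eq:link}
k_v(\,\cdot\mid x,u)=F_v\Big(\theta_v+\sum_{h:\,H(h)=\{v\}}\theta_h(x,u)\Big),
\end{equation}
where $\theta_v$ is constant, $\theta_h$ depends only on the variables in $T(h)$, and the argument always lies in $I_v$.
\end{definition}

The \textit{logistic link} has components $e^{t_i}/(1+\sum_j e^{t_j})$. With it, \eqref{eq:link} says that $k_v$ is proportional to a product of positive potentials $\psi_h$. This is the Bayesian hypergraph factorization of \cite{JLVW}. For a binary vertex, the link $F(t)=1-e^t$ on $(-\infty,0)$ gives Noisy-OR. If one tail contains all the parents of $v$, then $k_v$ is an arbitrary positive kernel, whatever the link.

A \textit{parameter} $(\mu,\theta)$ consists of positive hidden laws and the terms in \eqref{eq:link}. For fixed hidden state spaces, the parameters form a convex open subset of an affine space, and ``almost every'' refers to Lebesgue measure on this set. We often use the fact that a real analytic function on it is either identically zero or nonzero almost everywhere.

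\subsection{Interventions and identification}

For $S\subseteq O$ let
\[
Q[S](x)=\E\prod_{v\in S}k_v(x_v\mid x,u).
\]
This is the probability of $x_S$ when $x_{O\setminus S}$ is set by intervention. The \textit{model} $\cM(\cH)$ is the set of all families $(Q[S])_{S\subseteq O}$ given by parameters, over all finite hidden state spaces. An \textit{equality constraint} is a polynomial in the numbers $Q[S](x)$ that vanishes on the model.

An \textit{effect} is a number $P(x_Y\,\|\,x_A)$, the probability of $x_Y$ when $x_A$ is set by intervention. Here $Y\ne\emptyset$ and $A$ are disjoint subsets of $O$, and the values $x_Y,x_A$ are fixed. Let $Y^*$ be the set of ancestors of $Y$ in the subgraph induced on $O\setminus A$. Summing out the other vertices in reverse topological order gives
\begin{equation}\label{eq:effect}
P(x_Y\,\|\,x_A)=\sum_{x_{Y^*\setminus Y}}Q[Y^*](x).
\end{equation}

The \textit{data} are the tables $Q[S]$ for $S$ in a family $\cD$ with $O\in\cD$. Purely observational data correspond to $\cD=\{O\}$. The \textit{identified set} of an effect at a parameter is the set of its values at all parameters, with any finite hidden state spaces, that give the same data. The effect is \textit{identified} at the parameter if this set is a single point.

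\section{Bayesian networks with hidden variables}\label{sec:BN}

In this section the kernels need not satisfy \eqref{eq:link}.

\subsection{The Tian--Pearl criterion}

Independence of the hidden variables and normalization give, for all signed kernels,
\begin{align}
Q[S]&=\prod_{D\text{ a district of }S}Q[D],\label{eq:district}\\
\sum_{x_v}Q[S]&=Q[S\setminus\{v\}]\quad\text{if $v$ is a sink of $S$.}\label{eq:sink}
\end{align}
A set is \textit{reachable from} $S$ if it is obtained from $S$ by zero or more steps, each of which passes to a district or deletes a sink.

For positive kernels, $Q[S]$ determines $Q[T]$ whenever $T$ is reachable from $S$ \cite{TP}. Indeed, order $S$ topologically as $v_1,\dots,v_n$ and put $S_i=\{v_1,\dots,v_i\}$. Then \eqref{eq:sink} gives each $Q[S_i]$, and \eqref{eq:district} gives $Q[D]=\prod_{v_i\in D}Q[S_i]/Q[S_{i-1}]$ for each district $D$. By \eqref{eq:effect}, an effect is therefore identified at every parameter under the following condition.
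\begin{description}
\item[(ID)] Every district of $Y^*$ is reachable from some member of $\cD$.
\end{description}
Condition (ID) depends only on the shadow. It is the condition tested by the algorithms of \cite{TP,HV,SP,LCB,KMEK}.

\subsection{Coordinates for the interventional distributions}

An \textit{index} is a pair $c=(S,\alpha)$, where $S$ is a connected set of exposed vertices and $\alpha$ is a configuration of $S$ and its observed parents with $\alpha_v\neq0$ at every sink $v$ of $S$. We write $S_c=S$ and call $\xi_c=Q[S](\alpha)$ a \textit{coordinate of $S$}. Let $\xi$ be the vector of all coordinates. For sets reachable from $O$, these are essentially the nested Markov parameters of Evans and Richardson \cite{ER}. We need them for all connected sets.

\begin{lemma}\label{lem:poly}
For every $S\subseteq O$ and every $x$ there is a polynomial $R_{S,x}$, involving only coordinates of sets reachable from $S$, such that
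\[
Q[S](x)=R_{S,x}(\xi)\prod_{v\in S\text{ unexposed}}k_v(x_v\mid x)
\]
for all hidden state spaces, all hidden laws and all signed kernels.
\end{lemma}

\begin{proof}
Use induction on $|S|$, and then on the number of sinks $v$ with $x_v=0$. An unexposed vertex is a district by itself, so by \eqref{eq:district} we may assume that $S$ is connected and exposed. If no sink has value $0$, then $Q[S](x)$ is a coordinate. If the sink $v$ has value $0$, then by \eqref{eq:sink} we obtain $Q[S](x)$ from $Q[S\setminus\{v\}](x)$ by subtracting the entries of $Q[S]$ in which $x_v$ is changed to a nonzero value. The induction hypothesis applies to all these terms.
\end{proof}

Given a connected set $S$, choose a spanning tree of its confounding relation. For each tree edge, append an independent uniform sign $\pm1$ to a hidden parent shared by its ends. Let $\sigma_v$ be the product of the signs on the tree edges at $v$. We call $(\sigma_v)_{v\in S}$ a \textit{sign system} for $S$. Each $\sigma_v$ is a function of the hidden parents of $v$. Some tree edge leaves every nonempty proper subset of $S$, so for $B\subseteq S$,
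\begin{equation}\label{eq:sign}
\E\prod_{v\in B}\sigma_v=\begin{cases}1&\text{if }B=\emptyset\text{ or }B=S,\\0&\text{otherwise.}\end{cases}
\end{equation}
This parity device comes from \cite{SP,Evans}. The next lemma is an interventional form of the dimension theorem in \cite{Evans}.

\begin{lemma}\label{lem:free}
There are finite hidden state spaces and positive hidden laws for which the polynomial map from the signed kernels of the exposed vertices to $\xi$ has surjective differential at some point.
\end{lemma}

\begin{proof}
For each index $c=(S,\alpha)$ take a sign system $(\sigma_{c,v})$ for $S$, independently for different $c$. For $v\in S$ choose $\beta_v\ne\alpha_v$, with $\beta_v=0$ if $v$ is a sink of $S$. Put
\[
f_{c,v}(x)=\big(\one[x_v=\alpha_v]-\one[x_v=\beta_v]\big)\,\one[x_{pa(v)}=\alpha_{pa(v)}].
\]
Introduce a real variable $t_c$. Let $t_{c,v}=t_c$ for one chosen $v\in S$, and $t_{c,v}=1$ for the others. Define signed kernels by
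\[
k_v=\frac1{|\cX_v|}+\sum_{c:\,v\in S_c}t_{c,v}\,\sigma_{c,v}\,f_{c,v}.
\]

Let $c'=(S',\alpha')$ be an index and expand the product defining $\xi_{c'}$. By \eqref{eq:sign}, a term survives only if each index $c$ is selected at all vertices of $S_c$ or at none. Hence
\[
\xi_{c'}=\sum_{c:\,S_c=S'}t_c\prod_{v\in S'}f_{c,v}(\alpha')+\big(\text{a polynomial in the $t_c$ with $S_c\subsetneq S'$}\big).
\]
Suppose that the product for $c=(S',\alpha)$ is nonzero. Then $\alpha'$ agrees with $\alpha$ on every observed parent of a vertex of $S'$. The remaining vertices are sinks, where $\alpha'_v\in\{\alpha_v,0\}$ and $\alpha'_v\ne0$. So $\alpha'=\alpha$, and the first sum equals $t_{c'}$. The Jacobian of $t\mapsto\xi$ is thus triangular with unit diagonal, and the chain rule finishes the proof.
\end{proof}

\section{Missing hyperedges under hidden confounding}\label{sec:main}

The kernels just constructed do not factorize according to $\cH$. We shall transfer Lemma \ref{lem:free} to the model by letting a hidden parent randomize the intercept of each exposed vertex. Arguments that combine linear independence with a free mixing law go back at least to Chamberlain's work on panel data \cite{Chamberlain}.

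\subsection{Rich links}

\begin{definition}
A link $F$ with domain $I\subseteq\R^d$ is \textit{rich} if for every $N\ge1$ there is a $\delta\in\R^d$ such that the $1+dN$ functions
\[
1,\qquad \eta\mapsto F_i(\eta+j\delta)\quad(1\le i\le d,\ 0\le j<N)
\]
are linearly independent on $J=\{\eta:\eta+j\delta\in I\text{ for }0\le j<N\}$.
\end{definition}

An \textit{exponential polynomial} is a finite sum $\sum_l p_l(t)e^{\lambda_lt}$ with complex polynomials $p_l$ and complex numbers $\lambda_l$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. Part (ii) below is a variant of a classical characterization of these functions \cite{Rado}.

\begin{lemma}\label{lem:rich}
\begin{enumerate}[(i)]
\item The logistic link is rich for every number of states.
\item A binary link that is not an exponential polynomial is rich.
\end{enumerate}
\end{lemma}

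\begin{proof}
(i) Take $\delta=(1,\dots,1)$ and put $w_i=e^{\eta_i}$. A linear relation reads
\[
\sum_{j<N}\frac{\ell_j(w)}{e^{-j}+w_1+\dots+w_d}=b,
\]
with linear forms $\ell_j$ and a constant $b$. The denominators are irreducible and pairwise nonproportional, so each divides its numerator. As $\ell_j$ has no constant term, $\ell_j=0$. Hence also $b=0$.

(ii) Suppose that $F$ is not rich. Then for some $N$ there is a nontrivial relation for every small $\delta>0$. In terms of $\Delta_\delta F(t)=F(t+\delta)-F(t)$, it can be written as
\[
\sum_{j<N}b_j(\delta)\,\delta^{-j}\Delta_\delta^jF=b(\delta)\quad\text{on }J,
\]
where $(b_0(\delta),\dots,b_{N-1}(\delta),b(\delta))$ is a unit vector. Let $\delta\to0$ along a sequence on which this vector converges. Every compact subset of $I$ is eventually contained in $J$, and $\delta^{-j}\Delta^j_\delta F\to F^{(j)}$ in the sense of distributions. So $\sum_jb_jF^{(j)}=b$ on $I$. The $b_j$ are not all zero, since otherwise $b=0$ too. Differentiating once gives a nontrivial homogeneous equation with constant coefficients. Its distributional solutions are the classical ones, so $F$ is an exponential polynomial.
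\end{proof}

\begin{remark}\label{rk:line}
Every binary link defined on all of $\R$ is rich. Indeed, an exponential polynomial that is bounded on $\R$ is almost periodic and cannot be strictly monotone.
\end{remark}

\begin{lemma}\label{lem:mix}
Suppose that all links are rich.
\begin{enumerate}[(i)]
\item For any finite hidden state spaces and any $v\in O$, the kernels \eqref{eq:link} affinely span the space of signed kernels of $v$. Finitely many kernels that differ only in the intercept $\theta_v$ suffice.
\item There is an $N_0$ such that, whenever each hidden variable has at least $N_0$ states, the partial differential $\partial\xi/\partial\mu$ is surjective at some parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z$ range over the $N$ joint configurations of the observed and hidden parents of $v$. Number them in mixed radix by $j(z)\in\{0,\dots,N-1\}$. Then $j(z)$ is a sum of functions of single parents. Every parent lies in the tail of a hyperedge with head $\{v\}$, so the kernels $z\mapsto F_v(\eta+j(z)\delta)$ with $\eta\in J$ are of the form \eqref{eq:link}. Richness says that they lie in no affine hyperplane. Choose a finite set $\Omega_v\subseteq J$ of intercepts for which they still span.

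(ii) Start with the hidden variables of Lemma \ref{lem:free}, and apply (i) to each exposed $v$. Append to one hidden parent of $v$ an independent component $W_v\in\Omega_v$ with law $\pi_v$. Give $v$ the kernel $F_v(W_v+j(z)\delta)$, where $z$ refers to the original hidden states. This kernel factorizes according to $\cH$, because $W_v$ is a function of a single parent.

Only $v$ uses $W_v$. Therefore every $Q[S]$ is the same as for the original hidden variables with the averaged kernels
\[
k_v^\pi(\,\cdot\mid z)=\sum_{\eta\in\Omega_v}\pi_v(\eta)\,F_v(\eta+j(z)\delta).
\]
By (i), the affine map $\pi\mapsto k^\pi$ sends signed weights of total mass one onto all signed kernels. By Lemma \ref{lem:free}, the polynomial map $\pi\mapsto\xi$ has surjective differential somewhere. The corresponding minor is a nonzero polynomial, so it is also nonzero at some positive $\pi$. A variation of $\pi$ is a variation of the laws of the enlarged hidden variables. Hence $\partial\xi/\partial\mu$ is surjective at this parameter.

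Splitting a hidden state into two identical copies preserves surjectivity. We may therefore take $N_0$ to be the largest cardinality used.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\cH$ have single-vertex heads and rich links, and let $N_0$ be as in Lemma \ref{lem:mix}.
\begin{enumerate}[(i)]
\item The models $\cM(\cH)$ and $\cM(\cH^+)$ have the same equality constraints.
\item Suppose that an effect violates \textup{(ID)} and that each hidden variable has at least $N_0$ states. Then, on a nonempty open set of parameters, the identified set contains an open interval around the true value. Every value in this interval is attained by changing only $\mu$.
\item If the links are analytic, the open set in \textup{(ii)} can be taken to contain almost every parameter.
\end{enumerate}
In particular, all three statements hold for the logistic link, that is, for Bayesian hypergraphs with single-vertex heads.
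\end{theorem}

\begin{proof}
Write $\kappa$ for the tuple of kernels of the unexposed vertices. Fix hidden state spaces with at least $N_0$ states each. Let $\mathcal U$ be the set of parameters at which $\partial\xi/\partial\mu$ is surjective. It is nonempty by Lemma \ref{lem:mix}. It is open because $\xi$ is polynomial in $\mu$ with coefficients continuous in $\theta$. Its image under $\xi$ is open. Neither $\xi$ nor membership in $\mathcal U$ depends on $\kappa$.

(i) Take an equality constraint of $\cM(\cH)$, and fix any $\kappa$ allowed by $\cH$. By Lemma \ref{lem:poly}, the constraint becomes a polynomial in $\xi$. It vanishes on an open set, and hence identically. Since $\cH$ and $\cH^+$ allow the same $\kappa$, it vanishes on $\cM(\cH^+)$. The converse follows from $\cM(\cH)\subseteq\cM(\cH^+)$.

(ii) Let $D$ be a district of $Y^*$ that is reachable from no member of $\cD$. Its vertices are exposed, since an unexposed vertex is a district of $O$. By Lemma \ref{lem:poly}, the data are polynomials in $(\kappa,\xi)$ that involve no coordinate of $D$. By the same lemma and \eqref{eq:effect}, the effect is a polynomial $e(\kappa,\xi)$. It is affine in each unexposed kernel, and it involves only coordinates of subsets of districts of $Y^*$.

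We claim that $e$ does involve a coordinate of $D$. Since Lemma \ref{lem:poly} holds for all kernels, we may test this outside the model. Extend $(x_Y,x_A)$ to a configuration $\alpha$ of $O$, and choose $\beta_v\neq\alpha_v$ for each $v$. Take a sign system for $D$. Put $s_v=\frac12+\varepsilon\sigma_v$ for $v\in D$ and $s_v=\frac12$ otherwise, where $|\varepsilon|<\frac12$. Let each $v$ take the value $\alpha_v$ with probability $s_v\one[x_{pa(v)}=\alpha_{pa(v)}]$, and the value $\beta_v$ otherwise.

Every vertex of $Y^*$ has a directed path to $Y$ inside $Y^*$. So, under the intervention, $Y$ agrees with $\alpha$ exactly when all of $Y^*$ does. By \eqref{eq:sign},
\[
e=2^{-|Y^*\setminus D|}\big(2^{-|D|}+\varepsilon^{|D|}\big).
\]
Again by \eqref{eq:sign}, $Q[S]$ does not depend on $\varepsilon$ unless $S\supseteq D$. Thus, among the variables of $e$, only the coordinates of $D$ change with $\varepsilon$. This proves the claim.

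Choose an index $c$ with $S_c=D$ such that $\partial e/\partial\xi_c$ is a nonzero polynomial. This derivative is affine in each unexposed kernel. By Lemma \ref{lem:mix}(i), applied to one unexposed vertex at a time, there is a $\kappa$ allowed by $\cH$ for which it is a nonzero polynomial in $\xi$. Since $\xi(\mathcal U)$ is open, the open set
\[
\mathcal U'=\{(\mu,\theta)\in\mathcal U:\ \partial e/\partial\xi_c\ne0\}
\]
is nonempty.

At a point of $\mathcal U'$, the implicit function theorem gives a curve of positive hidden laws, with $\theta$ fixed, along which $\xi_c$ changes at unit speed and all other coordinates are constant. The data are constant along this curve, while the effect has nonzero derivative.

(iii) Multiply $\partial e/\partial\xi_c$ by the sum of the squares of the minors of $\partial\xi/\partial\mu$ that use all rows. This analytic function is nonzero exactly on $\mathcal U'$, and hence almost everywhere.
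\end{proof}

\begin{remark}
If every observed vertex is exposed, $\cM(\cH^+)$ is the unrestricted positive Bayesian network model. Part (i) then rules out new rational identification formulas from any collection of interventional probabilities, including marginal and conditional ones. Indeed, clearing the denominators of such a formula gives an equality constraint.
\end{remark}

\begin{remark}\label{rk:ineq}
The models $\cM(\cH)$ and $\cM(\cH^+)$ are in general different. Let the binary vertices $a,w$ and a hidden vertex point to a binary vertex $y$ through three separate hyperedges. Since the link is monotone, the effect of changing $x_a$ has the same sign for both values of $x_w$. Missing hyperedges can thus survive as inequalities, and can determine the sign of an effect \cite{SV}. This is also why the parity counterexamples cannot be placed directly in $\cM(\cH)$.
\end{remark}

\section{The exceptional links}\label{sec:links}

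In this section all observed variables are binary and have the same link $F$. If $F$ is an exponential polynomial, we regard it as a function on $\R$. Its translates then span a real vector space $V$ of finite dimension $d\ge1$.

Let $\cH_d$ have observed vertices $z_1,\dots,z_d,w_1,\dots,w_d,a,y$, one hidden vertex $u$, and hyperedges
\[
(\{z_1,\dots,z_d,u\},\{a\}),\quad(\{w_1,\dots,w_d\},\{y\}),\quad(\{a\},\{y\}),\quad(\{u\},\{y\}).
\]
With observational data, the effect of $a$ on $y$ violates (ID), because every reachable set that contains $y$ also contains $a$.

\begin{theorem}\label{thm:exp}
Let the link $F$ be an exponential polynomial. Then $\cM(\cH_d)$ has an equality constraint that $\cM(\cH_d^+)$ does not have. Moreover, if $u$ has at least $d$ states, then $P(x_y=1\,\|\,x_a=1)$ is identified from observational data at almost every parameter.
\end{theorem}

\begin{proof}
Write $z,w\in\{0,1\}^d$ for the values of the observed roots. We have $k_y(1\mid x,u)=F(\gamma(w)+\beta x_a+\eta(u))$ for some $\gamma$, $\beta$ and $\eta$. The data determine the two $2^d\times2^d$ matrices
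\[
M_i(z,w)=P(x_a=i,x_y=1\mid z,w)=\E\big[k_a(i\mid z,u)\,F(\gamma(w)+\beta i+\eta(u))\big],
\]
whose entries are values of $Q[\{a,y\}]$. Define $g_z\in V$ by
\[
g_z(s)=\E\big[k_a(0\mid z,u)\,F(s+\eta(u))\big].
\]
Since $M_0(z,w)=g_z(\gamma(w))$, the rank of $M_0$ is at most $d$. Thus $\det M_0=0$ on $\cM(\cH_d)$. In $\cM(\cH_d^+)$ we can take $u$ uniform on $\{0,1\}^d$, with $k_a(0\mid z,u)$ close to $\one[z=u]$ and $k_y(1\mid x,u)$ close to $\one[w=u]$. Then $M_0$ is invertible.

Now suppose that the matrix $(M_0\mid\one)$, obtained by appending a column of ones, has rank $d+1$. Then $M_0$ has rank $d$, and the data determine numbers $\lambda_z$ with
\[
\sum_z\lambda_z=1,\qquad\sum_z\lambda_zM_0(z,w)=0\quad\text{for all }w.
\]
Consider any parameter that gives these data. Its evaluation map $g\mapsto(g(\gamma(w)))_w$ has rank $d$ on $V$, so it is injective. Hence $\sum_z\lambda_zg_z=0$ on all of $\R$. Evaluating at $\gamma(w)+\beta$ gives
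\[
\sum_z\lambda_zM_1(z,w)=\E F(\gamma(w)+\beta+\eta(u))-\sum_z\lambda_zg_z(\gamma(w)+\beta)=\E F(\gamma(w)+\beta+\eta(u)).
\]
The effect is the average of the right side over the observed law of $w$, so it is identified.

By analyticity, it remains to find one parameter that satisfies the rank condition. The translates $F(\cdot+\eta)$ with $\eta$ in any open interval span $V$, and the evaluations at the points of any open interval span the dual of $V$. Take $\beta=0$. Choose the $\eta(u)$ near $0$ so that their translates span $V$, and the $\gamma(w)$ near a point of the domain of the link so that evaluation is injective. As $k_a$ varies, the $2^d\ge d+1$ functions $g_z$ range independently over an open subset of $V$. Choose $d+1$ of them to be affinely independent. Then $(M_0\mid\one)$ has rank $d+1$.
\end{proof}

Lemma \ref{lem:rich} and Theorems \ref{thm:main} and \ref{thm:exp} give the classification.

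\begin{corollary}\label{cor:dichotomy}
For a binary link $F$, the following are equivalent, where $\cH$ ranges over hypergraphs with single-vertex heads and hidden roots.
\begin{enumerate}[(i)]
\item $F$ is not an exponential polynomial.
\item For every $\cH$, the models $\cM(\cH)$ and $\cM(\cH^+)$ have the same equality constraints.
\item For every $\cH$, every effect that violates \textup{(ID)}, and all sufficiently large hidden state spaces, the effect is unidentified on a nonempty open set of parameters.
\end{enumerate}
\end{corollary}

The exceptional links include $t$, $e^t$ and $1-e^t$, which are familiar from structural mean models \cite{Robins}. They also include $t^2$ and $\sin^2t$. By Remark \ref{rk:line}, none of them allows the terms in \eqref{eq:link} to vary freely over $\R$.

\section{Identification in Noisy-OR networks}\label{sec:or}

We now take binary observed variables, the link $F(t)=1-e^t$, and observational data. We assume that a tail containing an observed vertex contains no other vertex. Hidden parents may interact with each other. We call this model a \textit{Noisy-OR network}. Its kernels are
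\[
k_v(0\mid x,u)=\varphi_v(u)\,\psi_v(x),\qquad\psi_v(x)=\prod_{w\in pa(v)}q_{wv}^{\,x_w}.
\]
Classically the $q_{wv}$ are inhibition probabilities and lie in $(0,1)$. We also allow $q_{wv}\geq1$, provided that the kernels are positive. In this section a district is a district of $O$.

\begin{definition}
An observed vertex is \textit{enclosed} if all its ancestors lie in its own district. An edge $w\to v$ between observed vertices is \textit{masked} if $w$ is enclosed and $v$ lies in the district of $w$.
\end{definition}

\begin{theorem}\label{thm:or}
Consider an effect $P(x_Y\,\|\,x_A)$ in a Noisy-OR network.
\begin{enumerate}[(i)]
\item If no masked edge goes from $A$ to $Y^*$, then the effect is identified at every parameter with all $q_{wv}\ne1$.
\item Suppose that a masked edge goes from $A$ to $Y^*$, and that the vertices of its district $D$ have a common hidden parent with at least $2^{|D|}$ states. Then at almost every parameter the identified set contains an open interval.
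\end{enumerate}
\end{theorem}

When every nontrivial district has a common hidden parent with enough states, these two cases are exhaustive. The proof combines two known ideas: reweighting by the inverse multiplicative effect \cite{Robins}, and isolating a path by requiring other Noisy-OR variables to be zero \cite{HEH}.

\begin{proof}
Fix a district $D$, and recall that the data determine $Q[D]$. For $B\subseteq D$ put $\varphi_B=\prod_{b\in B}\varphi_b$ and $m_B=\E\varphi_B$. For every value of $x_{O\setminus D}$,
\begin{equation}\label{eq:moment}
\sum_{x_D}Q[D](x)\prod_{b\in B}\frac{\one[x_b=0]}{\psi_b(x)}=m_B.
\end{equation}
To see this, fix $u$ and sum in reverse topological order. A vertex outside $B$ contributes $1$, and a vertex $b\in B$ contributes $\varphi_b(u)$.

(i) Let primes denote a second parameter with the same data.

\emph{Step 1: $q'_{wv}=q_{wv}$ for every unmasked edge $w\to v$ with $v\in D$.} There is a directed path from $O\setminus D$ to $w$, possibly of length zero. Take a shortest one, $w_0\to\dots\to w_n=w$, and use induction on $n$. The vertices $w_1,\dots,w_n$ lie in $D$, and the path has no chords.

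Set $x_{w_0}=z\in\{0,1\}$, and set all other observed variables outside $D$ to $0$. Let $D'$ be an initial segment of $D$, in a fixed topological order, that contains $w_1,\dots,w_n$. Put
\[
B=D'\setminus\{w_1,\dots,w_n\},\qquad\rho_B=\prod_{b\in B:\,w\to b}q_{wb}/q'_{wb}.
\]
Write \eqref{eq:moment} for the primed parameter, and expand $Q[D]$ with the unprimed one. The vertices after $D'$ sum out. Among the parents of vertices in $B$, only path vertices can be nonzero. By induction, the two parameters agree on the edges from $w_0,\dots,w_{n-1}$ into $D$. The factors of the vertices in $B$ therefore multiply to $\varphi_B(u)\rho_B^{x_w}$, and
\[
m'_B=\E\big[\varphi_B(u)\,\big(1+(\rho_B-1)\,p_z(u)\big)\big].
\]
Here $p_z(u)$ is the probability that $x_w=1$ in the Markov chain along the path, given $u$, with all other parents equal to $0$. For this chain,
\[
p_1(u)-p_0(u)=\prod_{i=1}^n\varphi_{w_i}(u)\,(1-q_{w_{i-1}w_i}).
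\]
Subtracting the equations for $z=1$ and $z=0$ gives
\[
0=(\rho_B-1)\,m_{D'}\prod_{i=1}^n(1-q_{w_{i-1}w_i}),
\]
so $\rho_B=1$. Comparing the segment that ends at $v$ with the one that ends just before $v$ gives $q'_{wv}=q_{wv}$.

\emph{Step 2: the two parameters give the same $Q[S]$ for $S=D\cap Y^*$.} Let $K$ be the set of enclosed vertices of $S$. A masked edge into $S$ does not start in $A$, so it starts in $K$. Every edge into $K$ is masked, so $K$ contains all its ancestors.

Let $\psi^\circ_b$ be the part of $\psi_b$ that comes from unmasked edges. The remaining part depends only on $x_K$ when $b\in S$. For $B\subseteq S\setminus K$, summation in reverse topological order gives
\[
\sum_{\tilde x}Q[D](\tilde x)\prod_{b\in B}\one[\tilde x_b=0]\frac{\psi^\circ_b(x)}{\psi^\circ_b(\tilde x)}
=\E\Big[\prod_{v\in K}k_v(x_v\mid x,u)\prod_{b\in B}k_b(0\mid x,u)\Big],
\]
where $\tilde x$ ranges over the configurations that agree with $x$ outside $D\setminus K$. By Step 1, the left side is the same for both parameters. Since $k_b(1\mid x,u)=1-k_b(0\mid x,u)$, the number $Q[S](x)$ is a signed sum of the right sides. This proves Step 2. Part (i) follows from $Q[Y^*]=\prod_DQ[D\cap Y^*]$ and \eqref{eq:effect}.

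(ii) Let $a\to v$ be the masked edge. Replace $q_{av}$ by $q_{av}/\rho$, and define $m_B(\rho)$ as the left side of \eqref{eq:moment} with the new weights and the old $Q[D]$. Then $m_B(\rho)=m_B$ if $v\notin B$. If $v\in B$, then
\[
m_B(\rho)=\E\big[\varphi_B(u)\,\big(1+(\rho-1)\,p_B(u)\big)\big],
\]
where $p_B(u)$ is the probability that $x_a=1$, given $u$, when $x_B$ is set to $0$. Because $a$ is enclosed, $m_B(\rho)$ does not depend on $x_{O\setminus D}$.

Let $\ell$ be the common hidden parent. For almost every parameter, the $2^{|D|}$ vectors $\big(\E[\varphi_B\mid u_\ell=s]\big)_s$, $B\subseteq D$, are linearly independent. Indeed, it suffices to find one such parameter. Let the $\varphi_b$ depend on $u_\ell$ alone, and use the linear independence of the squarefree monomials on $(0,1)^D$.

At such a parameter and for $\rho$ near $1$, a small change of $\mu_\ell$ makes the moments equal to $m_B(\rho)$. For fixed $x_{O\setminus D}$, the equations \eqref{eq:moment} form a nonsingular triangular system for $Q[D]$, ordered by the set of zeros of $x_D$. So the new parameter has the same $Q[D]$. The other districts are unchanged, and hence so are the data.

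Expanding as in Step 2 expresses the new effect $e(\rho)$ through the new edge weights and the moments $m_B(\rho)$. This expression makes sense at every parameter, and $e'(1)$ is analytic in the parameter. We show that it is not identically zero. Let every $\varphi_b$ be constant. Give weight $\frac12$ to the edges of a shortest directed path from $v$ to $Y$ inside $Y^*$, and weight $1$ to all other edges. For $B\subseteq D\cap Y^*$ we then have $p_B=p:=1-\varphi_a\in(0,1)$. Thus $Q[Y^*]$ changes as if $\varphi_v$ were multiplied by
\[
\rho^{-x_a}\big(1+(\rho-1)p\big).
\]
The derivative of this factor at $\rho=1$ is $p-x_a\ne0$. The path meets $Y$ only in its last vertex, so the effect is an affine function of $\varphi_v$ with nonzero slope. Hence $e'(1)\neq0$.
\end{proof}

\begin{example}
Take the five hyperedges $z\to a$, $z\to y$, $a\to y$, $u\to a$ and $u\to y$, with $u$ hidden. The vertex $z$ is not an instrument, since it affects $y$ directly. However, $a$ is not enclosed. Write $P_z(i,j)=P(x_a=i,x_y=j\mid z)$. In the Noisy-OR network with $q_{za}\neq1$,
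\[
q_{zy}=\frac{P(x_y=0\mid x_a=0,z=1)}{P(x_y=0\mid x_a=0,z=0)},\qquad
q_{ay}=\frac{P_1(1,0)-q_{zy}P_0(1,0)}{q_{zy}P_0(0,0)-P_1(0,0)},
\]
and
\[
P(x_y=0\,\|\,x_a=i)=q_{ay}^{\,i}\sum_zP(z)\big(P_z(0,0)+P_z(1,0)/q_{ay}\big).
\]
If the same five hyperedges are read as a Bayesian hypergraph and $u$ has enough states, this effect is unidentified at almost every parameter by Theorem \ref{thm:main}. It is noted in \cite{JLVW} that only half of a Noisy-OR table has product form, the other half being its complement. Under confounding, this difference decides whether the effect can be identified.
\end{example}

\begin{remark}
Hyttinen, Eberhardt and Hoyer \cite{HEH} identify Noisy-OR networks with arbitrary confounding from experiments. Theorem \ref{thm:or} uses observational data and a known graph instead. A multiplicative treatment mechanism is also the basis of the instrumental variable model of \cite{MIV}.
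\end{remark}

\section{Hyperedges with larger heads}\label{sec:heads}

We return to Bayesian hypergraphs with arbitrary finite observed state spaces, and now allow arbitrary heads. Hidden vertices still lie in no head. Each hyperedge carries a positive potential $\psi_h$ on its head and tail. Call a nonempty $C\subseteq O$ a \textit{block} if it is connected by undirected edges of the shadow. Let $bd(C)$ be the set of its neighbors and parents outside $C$, hidden parents included.

The intervention formula of \cite{JLVW}, which extends that of Lauritzen and Richardson \cite{LR}, conditions each chain component on its intervened vertices. It gives
\begin{equation}\label{eq:blocks}
Q[S](x)=\E\prod_{C}K_C(x_C\mid z_C).
\end{equation}
Here $C$ ranges over the maximal blocks contained in $S$, and $z_C$ is the configuration of $bd(C)$. The kernel $K_C$ is proportional to the product of the $\psi_h$ whose heads meet $C$. The LWF chain graph model of the shadow also has the form \eqref{eq:blocks}. We define $\cM(\cH)$ as before.

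\begin{theorem}\label{thm:heads}
Suppose that every observed vertex has a hidden parent. Then $\cM(\cH)$ has the same equality constraints as the positive LWF chain graph model of its shadow with the same hidden vertices.
\end{theorem}

\begin{proof}
The chain graph model contains $\cM(\cH)$. For the converse, fix finite hidden state spaces and positive hidden laws. We show that, for an open set of tuples of kernels $(K_C)$ indexed by all blocks, the family \eqref{eq:blocks} lies in $\cM(\cH)$. An equality constraint of $\cM(\cH)$ then holds for all tuples, which proves the theorem.

Put a generic positive potential on each edge of the shadow. Each such potential can be absorbed into a hyperedge. For a block $C$ with boundary configuration $z$, let $g_{C,z}(x_C)$ be the product of the potentials on the undirected edges that meet $C$ and the arrows into $C$. For each $a\in O$ let $w_a$ be a vector of variables indexed by $\cX_a$, and put
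\[
Z_{C,z}(w)=\sum_{x_C}g_{C,z}(x_C)\prod_{a\in C}w_a(x_a).
\]
This multilinear form is irreducible. Indeed, a factorization would split $C$ into two parts over which $g_{C,z}$ is a product, whereas some edge with a generic potential joins the parts. By genericity, $Z_{C,z}$ and $Z_{C,z'}$ are not proportional when $z\ne z'$.

Append to one hidden parent of each $a$ an independent positive random vector $W_a$ with a finitely supported law $\pi_a$. Multiply the potential on the arrow from that parent to $a$ by $W_a(x_a)$. The maximal blocks of any $S$ are disjoint, so the resulting member of $\cM(\cH)$ is given by \eqref{eq:blocks} with the kernels
\[
K^\pi_C(x_C\mid z)=\E_\pi\,\frac{g_{C,z}(x_C)\prod_{a\in C}W_a(x_a)}{Z_{C,z}(W)}.
\]

Let $\pi_a$ be uniform on a generic basis $\Omega_a$ of $\R^{\cX_a}$ consisting of positive vectors. Fix $a$, and consider the linear forms $Z_{C,z}(w_a,\omega)$ in $w_a$, for all $C\ni a$, all $z$, and all $\omega\in\prod_{b\in C\setminus\{a\}}\Omega_b$. We claim that they are pairwise nonproportional. Regard the entries of the vectors in the $\Omega_b$ as indeterminates. The forms are then irreducible polynomials, no two of which are constant multiples of each other. A relation $fZ=f'Z'$ between two of them, with $f,f'$ nonzero polynomials free of $w_a$, would force $Z$ to divide $Z'$. So no such relation exists, and the claim holds for a generic choice.

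We next show that the derivatives of $K^\pi$, in the directions that move one $\pi_a$ toward a point mass at a positive vector, span all directions in the affine space of tuples of kernels. Let $\sum\lambda_{C,z}(x_C)K_C(x_C\mid z)$ be a linear functional that annihilates these derivatives, and put
\[
N_{C,z}(w)=\sum_{x_C}\lambda_{C,z}(x_C)\,g_{C,z}(x_C)\prod_{a\in C}w_a(x_a).
\]
For each $a$, the average of $\sum_{C,z}N_{C,z}/Z_{C,z}$ over the $W_b$ with $b\ne a$ is then constant in $w_a$. The denominators that involve $w_a$ are pairwise nonproportional linear forms, so each divides its numerator. Thus $N_{C,z}/Z_{C,z}$ is constant along every coordinate line of the grid $\prod_{b\in C}\Omega_b$, and hence on the whole grid. Each $\Omega_b$ is a basis, so $N_{C,z}$ is a constant multiple of $Z_{C,z}$. This means that $\lambda_{C,z}$ is constant, so the functional is constant on tuples of kernels, as required.

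Finitely many of these directions already span. Add their points to the supports, with weight zero. The polynomial map $\pi\mapsto K^\pi$ now has surjective differential at one point, and hence at some point with positive weights. Its image on positive weights therefore contains an open set.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

With finite-valued observations, single-vertex heads and hidden roots of unbounded cardinality, the value of a no-interaction assumption depends on its scale. On the logistic scale of Bayesian hypergraphs it adds no generic point identification and no equality constraint at exposed vertices. Among binary links, exactly the exponential polynomials add either. For Noisy-OR, one ancestor outside the district of the treatment is enough.

Several questions remain. Theorem \ref{thm:main} says nothing about the length of the identified interval. In view of Remark \ref{rk:ineq}, one would like sharp bounds and a criterion for identifying the sign of an effect. Theorem \ref{thm:or} does not decide the case of a masked edge in a district without a common hidden parent. Finally, our negative results use both the finiteness of the observed state spaces and the absence of a bound on the hidden ones. Continuous covariates can restore identification in threshold models \cite{VY}, and it would be useful to know which hypergraphs allow this.

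\end{document}
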